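\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Sharp Asymptotics for Single-Round Asymmetric Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server helps each of its clients send it one of $n$ messages, in one
round, without error and with self-delimiting responses.  For constants
\(k > 1\) and \(a \geq 2\), we determine to within a factor of
\(1 + o(1)\) how many bits the server must send so that the clients
average \(kH + a\) bits, where $H$ is the entropy.  The answer is
\(\Theta (n^{1/k})\), and its leading coefficient shows what it costs not
to know the distribution: nothing for a randomized server, and an explicit
factor, about $2.31$ when \(k = 2\), for a deterministic one.
\end{abstract}

\begin{keyword}
Data compression; asymmetric communication; prefix codes; lower bounds.
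\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

On many network links it is much cheaper for a user to receive a bit than
to transmit one.  Adler and Maggs~\cite{AM01} showed that a server that
knows the distribution of a client's message can spend downstream bits to
save upstream ones.  Gagie~\cite{Gag05} showed the server needs neither
that knowledge nor more than one round.  Suppose a dynamic instantaneous
compression algorithm encodes a sequence $S$, over $n$ possible messages,
in $B$ bits.  He converted it to a protocol in which each client receives
\(O (n^{1/k} \log n)\) bits and the clients send at most \(kB + 2|S|\)
bits altogether.  He also proved the exponent \(1/k\) cannot be lowered.
This leaves two questions: How many bits does the server really need?  And
is doing without the distribution really free?

We answer both in the following model.  The server makes a transmission,
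and the client responds with a self-delimiting string that depends only on
that transmission and its own message \(x \in [n] = \{1, \ldots, n\}\).
The server must always recover $x$.  Each transmission thus selects a
\emph{code}, by which we mean an integer-valued length function $\ell$ on
$[n]$ with \(\sum_x 2^{-\ell (x)} \leq 1\).  If $\F$ is the family of
codes the server may select, then the worst-case length of its
transmission is at least \(\log |\F| - 1\) and need not exceed
\(\lceil \log |\F| \rceil\).  We write $\log$ for $\log_2$.

A protocol whose server knows the distribution $P$ \emph{achieves}
\(kH + a\) if, for every $P$, the response has expected length at most
\(k H (P) + a\).\footnote{It makes no difference whether messages of
probability 0 must be recoverable.  A finite family of codes that serves
every strictly positive $P$ serves every $P$, by continuity.}  In a
\emph{dynamic} protocol the server knows only the earlier messages.  Such
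a protocol achieves \(kH + a\) if, on every $S$, the clients send at most
\((k H (S) + a) |S| + o (|S|)\) bits.  Here $H (S)$ is the entropy of the
relative frequencies in $S$, and \(o (|S|)\) refers to \(|S| \to \infty\)
with $n$ fixed.  If the server is \emph{randomized}, i.e., has private
coins, the bound must hold in expectation for every fixed $S$.

Unless we say otherwise, \(k > 1\) and \(a \geq 2\) are constants,
\(n \to \infty\), and
\[M = (n / 2^a)^{1/k}\ .\]
We prove that the least number of server bits with which a protocol can
achieve \(kH + a\) is
\[(1 + o (1))\ \frac{k}{e}\ M \log e\]
if the server knows the distribution, and the same if it is dynamic and
randomized.  If it is dynamic and deterministic, the number is
\[(1 + o (1)) \left( \frac{(1 + \xi)\, \Gamma (k + 1)}{\ln 2}
\right)^{1/k} M \log e\ ,\]
where \(\xi = \xi (n, k, a)\) is determined by an explicit equation and
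\(|\xi| < 10^{-5}\).  Since \(\Gamma (k + 1) \geq (k / e)^k\), the second
coefficient is always the larger.  Their ratio is about $3.92$ for $k$
near 1 and about $2.31$ for \(k = 2\), and it tends to 1 as $k$ grows.

We also find the optimal server cost for Gagie's conversion.  When
\(k = 2\), for example, his bound on the clients' bits can be met with
about \(0.750 \sqrt{n}\) server bits, and no deterministic conversion does
asymptotically better.  Our sharp upper bounds are existence proofs, and
we do not claim those protocols are computationally efficient.  We
therefore begin with a polynomial-time conversion that is optimal to
within a constant factor.

Table~\ref{results} compares our bounds with the best earlier ones we
know.  Gagie~\cite{Gag06} viewed the problem as one of compressing
distributions; he showed \(2n - 2\) bits suffice for \(H + 2\), and used
lists of the likeliest messages to obtain sublinear bounds.  Gagie,
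Navarro, Nekrich and Ord\'o\~nez~\cite{GNNO15} stored a code whose expected
length is within a factor $k$ of the optimum in \(O (n^{1/k} \log n)\)
bits.  Theorem~\ref{simple} removes their logarithmic factor, although we
do not match their constant encoding and decoding times.  Tang~\cite{Tan22}
and Adler, Tang and Polyanskiy~\cite{ATP22} studied the related problem of
approximating distributions with small relative entropy, which corresponds
to \(k = 1\) with non-integer lengths.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{c|c|c|c}
References & Setting & Clients' bits & Server's bits\\ \hline
\cite{AM01} & known distribution & $kH$
  & \(> \frac{9}{40} n^{1/(20k)} \log n\)\\
\cite{Gag05} & known distribution & \(kH + o (\log n)\)
  & not \(O (n^{1/k - \epsilon})\)\\
\cite{GNNO15} & known distribution & \(k \cdot\) optimum
  & \(O (n^{1/k} \log n)\)\\
\cite{Gag05} & conversion & \(kB + 2|S|\)
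  & \(O (n^{1/k} \log n)\)\\ \hline
Thm.~\ref{simple} & conversion & $kB$ & \(O (n^{1/k})\)\\
Thms.~\ref{det_upper}, \ref{det_lower} & conversion & \(kB + a|S|\)
  & \(\sim \Lambda_B \log e\)\\
Thms.~\ref{det_upper}, \ref{det_lower} & dynamic, deterministic
  & \(kH + a\) & \(\sim \Lambda_H \log e\)\\
Thms.~\ref{known_upper}, \ref{known_lower} & dynamic, randomized
  & \(kH + a\) & \(\sim (k/e) M \log e\)\\
Thms.~\ref{known_upper}, \ref{known_lower} & known distribution
  & \(kH + a\) & \(\sim (k/e) M \log e\)
\end{tabular}
\end{center}
\caption{Bounds for single-round protocols, for constants \(k > 1\) and
\(a \geq 2\).  The conversions are deterministic, and $\sim$ indicates
upper and lower bounds that agree to within a factor of \(1 + o (1)\).
The quantities $\Lambda_B$ and $\Lambda_H$, both \(\Theta (n^{1/k})\), are
defined in Section~\ref{deterministic}.  When \(k = a = 2\), the last four
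entries are about $0.750$, $1.225$, $0.531$ and $0.531$ times $\sqrt{n}$.}
\label{results}
\end{table}

\section{Approximate membership and asymmetric communication}
\label{membership}

Before each message, a dynamic instantaneous compression algorithm holds a
code $b$ determined by the earlier messages, and it spends $b (x)$ bits if
the next message is $x$.  As in~\cite{Gag05}, the server can simulate the
algorithm, so our task is to describe a code $\ell$ that is nowhere much
longer than $b$.

Naming all the messages with short codewords costs \(\Theta (\log n)\)
bits apiece.  However, it does little harm to give short codewords to some
other messages as well, so the server can describe a superset.  This is
the idea behind Bloom filters~\cite{Blo70}.  We use one superset for each
length, and tolerate more false positives as the length grows.

\begin{thm}
\label{simple}
For every constant \(k > 1\), any dynamic instantaneous compression
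algorithm can be converted to a deterministic single-round protocol in
which each client receives \(O (n^{1/k})\) bits and, whenever the
algorithm encodes $S$ in $B$ bits, the clients send at most $kB$ bits.
Given the algorithm's current code, each round takes time polynomial in
$n$.
\end{thm}

\begin{pf}
Let \(c = \lceil 1 / (k - 1) \rceil\), let \(d \geq c\) be an integer
constant with \(\sum_{i > d} 2^{1 - (k - 1) i} \leq 2^{-c - 2}\), and let
\(L = \lceil (\log n + c + 4) / k \rceil\).  We may assume \(n > 2^c\).
The server makes the following offers of codeword lengths, and $\ell (x)$
is the smallest length offered to $x$.
\begin{enumerate}
\item If \(b (x) \leq c\), it offers $x$ the length $b (x)$.  If
\(c < b (x) \leq d\), it offers \(b (x) + 1\).
\item For each $i$ with \(d < i < L\), it cuts $[n]$ into consecutive
blocks of size \(\lceil n 2^{-i - 2k (L - i)} \rceil\), the last possibly
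smaller.  It marks the blocks that contain some $x$ with \(b (x) = i\),
and offers \(\lfloor ki \rfloor\) to every message in them.
\item It offers \(\lfloor kL \rfloor\) to every message.
\end{enumerate}
Every $x$ receives an offer of at most \(k b (x)\), so the clients send at
most $kB$ bits.

To see $\ell$ is a code, give an offer of length $j$ the weight $2^{-j}$.
Let \(u = 1 - \sum_{b (x) \leq c} 2^{-b (x)}\).  This is a multiple of
$2^{-c}$, and it is positive because \(n > 2^c\).  Offers of the first
kind weigh at most \((1 - u) + u / 2\).  At most $2^i$ blocks are marked
for $i$, so the offers for $i$ weigh at most
\[2^i \left( 1 + n 2^{-i - 2k (L - i)} \right) 2^{1 - ki}
= 2^{1 - (k - 1) i} + 2 n 2^{-kL}\, 2^{-k (L - i)}\ .\]
Since \(n 2^{-kL} \leq 2^{-c - 4}\), offers of the second kind weigh at
most \(2^{-c - 2} + 2^{-c - 3}\) and those of the third kind at most
$2^{-c - 3}$.  Together that is at most \(2^{-c - 1} \leq u / 2\), so
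Kraft's Inequality holds.

There are at most $2^d$ offers of the first kind, which take
\(O (\log n)\) bits to list.  For each $i$ there are at most
\(2^{i + 2k (L - i)} + 1\) blocks.  By concavity of the logarithm, the
number of marked blocks and the gaps between them take
\(O (2^i (L - i))\) bits in Elias' gamma code~\cite{Eli75}.  The total is
\(O (2^L) = O (n^{1/k})\).  Both parties compute $\ell$ from this
description and use the canonical prefix code with those lengths.
\qed
\end{pf}

\section{Random codes and deterministic protocols}
\label{deterministic}

To obtain the best coefficient we choose the family $\F$ at random, once
and for all; the resulting protocol is still deterministic.  We use the
standard random covering argument.

\begin{lem}
\label{cover}
If a random object meets each of $N$ requirements with probability at
least \(q > 0\), then there is a set of at most \(1 + (\ln N) / q\)
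objects such that each requirement is met by one of them.
\end{lem}

\begin{pf}
After \(t > (\ln N) / q\) independent draws, the expected number of unmet
requirements is at most \(N e^{-qt} < 1\).
\qed
\end{pf}

We treat bounds in terms of $H$ and of $B$ together.  For \(y > 0\), let
$f$ be either of the functions
\[f_H (y) = \lfloor k \log (1/y) + a \rfloor\ , \qquad
f_B (y) = \bigl\lfloor k \lceil \log (1/y) \rceil + a \bigr\rfloor\ ,\]
and put \(f (0) = \infty\).  A code $\ell$ \emph{fits} a distribution $P$
if \(\ell (x) \leq f (P (x))\) for every $x$.  In both cases
\(\psi (y) = 2^{-f (y)}\) is nondecreasing, and
\begin{equation}
\label{psi}
2^{-k - a} y^k \leq \psi (y) \leq y^k / 2\ , \qquad
\psi (2y) \geq 2 \psi (y)\ .
\end{equation}
For \(j \in \mathbb{Z}\), let \(w_j = \inf \{y : f (y) \leq j\}\).  We
can think of $w_j$ as the probability a message needs in order to demand a
codeword of length at most $j$.  By~(\ref{psi}),
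\(w_j = \Theta (2^{-j/k})\) uniformly in $j$.

Let $Z$ be exponentially distributed with mean 1.  Because
\(\psi (y) = \sum_{j \geq f (y)} 2^{-j - 1}\), for \(\lambda > 0\) we have
\[K (\lambda) := \Ex\, \psi (Z / \lambda)
= \sum_{j \in \mathbb{Z}} 2^{-j - 1} e^{-\lambda w_j}\ .\]
This function is continuous, strictly decreasing and
\(\Theta (\lambda^{-k})\).  Hence
\begin{equation}
\label{root}
n K (\Lambda) = 1
\end{equation}
has a unique solution $\Lambda$, and \(\Lambda = \Theta (n^{1/k})\).  We
call it $\Lambda_H$ or $\Lambda_B$, according to the choice of $f$, and
evaluate it at the end of this section.

\begin{lem}
\label{monotone}
The function \(\sqrt{\lambda}\, K (\lambda)\) is nonincreasing.
\end{lem}

\begin{pf}
It equals \(\lambda^{3/2} \int_0^\infty \psi (y) e^{-\lambda y}\, dy\), so
its derivative is \(-\lambda^{-1/2} I\), where
\[I = \int_0^\infty \psi (z / \lambda)\, (z - 3/2)\, e^{-z}\, dz\ .\]
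Let \(C = \psi (3 / (2 \lambda))\).  By monotonicity and~(\ref{psi}),
\(\psi (z / \lambda) / C\) is at most $1/4$, $1/2$ and 1 when $z$ is at
most $3/8$, $3/4$ and $3/2$, respectively.  It is at least 1 when
\(z \geq 3/2\) and at least 2 when \(z \geq 3\).  Writing
\(T (t) = \int_t^\infty (z - 3/2) e^{-z}\, dz = (t - 1/2) e^{-t}\), we get
\[I / C \geq \tfrac{1}{4} T (0) + \tfrac{1}{4} T (3/8)
+ \tfrac{1}{2} T (3/4) + T (3) = 0.037\ldots > 0\ .\]
\qed
\end{pf}

The idea of the construction is to give each message $x$ the length
\(f (Z_x / \Lambda)\), for independent copies $Z_x$ of $Z$.
By~(\ref{root}), the expected Kraft sum is 1.  The event that
\(Z_x / \Lambda \geq P (x)\) for all $x$ has probability exactly
$e^{-\Lambda}$, whatever $P$ is.  What needs care is that conditioning on
this event increases the Kraft sum.

\begin{lem}
\label{fit_upper}
There is a family $\F$ with \(\ln |\F| \leq (1 + o (1)) \Lambda\) that
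contains, for every distribution $P$ on $[n]$, a code that fits $P$.
\end{lem}

\begin{pf}
Fix \(\epsilon \in (0, 1)\) with $1 / \epsilon$ an integer, and let
\(\eta = n^{-1/(2k)}\).  Call $x$ \emph{heavy} if \(P (x) > \eta\) and
\emph{light} otherwise, and let $u$ be the total probability of the light
messages.  Each heavy $x$ gets the length $f (P (x))$.  Listing the heavy
messages and their lengths takes \(O (\eta^{-1} \log n) = o (\Lambda)\)
bits, and their Kraft sum is at most \((1 - u) / 2\) by~(\ref{psi}).

Let $v$ be the least positive multiple of $\epsilon$ that is at least $u$.
Then
\[(1 - \epsilon) \sqrt{v} \leq (1 - \epsilon) (1 + v) / 2
\leq (1 + u) / 2\ .\]
For light $x$, let \(y_x = \max (P (x), n^{-2})\).  It is enough to
describe an integer-valued function $g$ such that
\begin{equation}
\label{requirement}
g (x) \leq f (y_x) \mbox{ for all light $x$}\ , \qquad
\sum_{x\ \mathrm{light}} 2^{-g (x)} \leq (1 - \epsilon) \sqrt{v}\ .
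\end{equation}

Let \(\lambda = \Lambda / (v (1 - \epsilon)^8)\), so that
\(n K (\lambda) \leq (1 - \epsilon)^4 \sqrt{v}\) by Lemma~\ref{monotone}.
For all \(x \in [n]\), let \(g (x) = f (Z_x / \lambda)\).  Notice the
distribution of $g$ depends on $P$ only through $v$.  Let $\mathcal{E}$ be
the event that \(Z_x \geq \lambda y_x\) for all light $x$.  It implies the
first condition in~(\ref{requirement}), and
\(\Pr [\mathcal{E}] \geq e^{-\lambda (v + 1/n)}\).

Now condition on $\mathcal{E}$.  If \(\lambda y_x \leq \epsilon\), then
$Z_x$ is conditioned on an event of probability at least
\(e^{-\epsilon} \geq 1 - \epsilon\), so $2^{-g (x)}$ has conditional
expectation at most \(K (\lambda) / (1 - \epsilon)\).  There are at most
\(2 \lambda / \epsilon\) other light messages.  For each of them, by
memorylessness and~(\ref{psi}), the conditional expectation is
\(\Ex\, \psi (y_x + Z / \lambda) = O (y_x^k + \lambda^{-k})\).  These terms
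sum to \(O (\eta^{k - 1} + \lambda^{1 - k} / \epsilon) = o (1)\).  For
large $n$, the Kraft sum in~(\ref{requirement}) therefore has conditional
expectation at most
\[(1 - \epsilon)^3 \sqrt{v} + o (1) \leq (1 - \epsilon)^2 \sqrt{v}\ .\]
By Markov's Inequality, the second condition holds with conditional
probability at least $\epsilon$.  So $g$ meets~(\ref{requirement}) with
probability at least
\[\epsilon\, e^{-\lambda (v + 1/n)}
\geq \exp \left( -(1 - \epsilon)^{-8} \Lambda - O (1) \right)\ .\]

Requirement~(\ref{requirement}) is determined by $v$, the set of light
messages and the integers \(f (y_x) = O (\log n)\).  Thus there are
\((O (\log n))^n\) requirements.  We apply Lemma~\ref{cover} for each of
the $1 / \epsilon$ values of $v$, and include the list of heavy messages,
to get \(\ln |\F| \leq (1 - \epsilon)^{-8} \Lambda + o (\Lambda)\).  Since
$\epsilon$ can be arbitrarily small, the lemma follows.
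\qed
\end{pf}

To pass from distributions to sequences we use Laplace's estimator.  For
\(S = s_1, \ldots, s_{|S|}\), let \(Q_t (x)\) be one more than the number
of occurrences of $x$ before position $t$, divided by \(t - 1 + n\).  If
$x$ occurs $n_x$ times in $S$, then, as is well known,
\begin{equation}
\label{laplace}
\sum_t \log \frac{1}{Q_t (s_t)}
= \log \left[ \binom{|S| + n - 1}{n - 1}
\frac{|S|!}{\prod_x n_x!} \right]
\leq |S| H (S) + n \log (|S| + 1)\ .
\end{equation}

\begin{thm}
\label{det_upper}
Let \(k > 1\) and \(a \geq 2\) be constants.
\begin{enumerate}
\item There is a deterministic dynamic protocol that achieves \(kH + a\)
and in which each client receives at most
\((1 + o (1)) \Lambda_H \log e\) bits.
\item Any dynamic instantaneous compression algorithm can be converted to
a deterministic protocol in which each client receives at most
\((1 + o (1)) \Lambda_B \log e\) bits and the clients send at most
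\(kB + a |S|\) bits.
\end{enumerate}
\end{thm}

\begin{pf}
For the first claim, take the family from Lemma~\ref{fit_upper} with
\(f = f_H\).  In round $t$ the server selects a code that fits $Q_t$.
By~(\ref{laplace}), the clients send at most
\((k H (S) + a) |S| + k n \log (|S| + 1)\) bits.

For the second, take \(f = f_B\).  When the algorithm's code is $b$, the
server chooses a distribution $P$ with \(P (x) \geq 2^{-b (x)}\) for all
$x$, and selects a code $\ell$ that fits it.  Then
\(\ell (x) \leq k b (x) + a\) for all $x$.
\qed
\end{pf}

We now evaluate $\Lambda_H$.  Tiny periodic terms like the one below are
familiar from the analysis of tries; see, e.g.,~\cite{FGD95}.

\begin{lem}
\label{evaluate}
\(\Lambda_H = \bigl( (1 + \xi)\, \Gamma (k + 1) / \ln 2 \bigr)^{1/k} M\),
where \(|\xi| < 10^{-5}\).
\end{lem}

\begin{pf}
For $f_H$ we have \(w_j = 2^{-(j + 1 - a)/k}\).  With
\(t_j = \Lambda_H w_j\), equation~(\ref{root}) becomes
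\[(\Lambda_H / M)^k = \sum_{j \in \mathbb{Z}} t_j^k e^{-t_j}\ .\]
The right side is the sum of \(2^{-s} \exp (-2^{-s/k})\) over $s$ in a
translate of $\mathbb{Z}$.  This function of $s$ is smooth and rapidly
decreasing.  Substituting \(t = 2^{-s/k}\) shows its Fourier transform at
the integer $r$ is \((k / \ln 2)\, \Gamma (k + \mathrm{i} r k \omega)\),
where \(\omega = 2 \pi / \ln 2\).  By Poisson summation, the sum is
\((1 + \xi)\, \Gamma (k + 1) / \ln 2\), with
\(|\xi| \leq 2 \sum_{r \geq 1}
|\Gamma (k + \mathrm{i} r k \omega)| / \Gamma (k)\).
By the product formula for $\Gamma$, and because
\(k / (k + j) \geq 1 / (1 + j)\),
\[\frac{|\Gamma (k + \mathrm{i} r k \omega)|^2}{\Gamma (k)^2}
= \prod_{j \geq 0} \left( 1 + \frac{(r k \omega)^2}{(k + j)^2}
\right)^{-1}
\leq \prod_{j \geq 1} \left( 1 + \frac{(r \omega)^2}{j^2} \right)^{-1}
= \frac{\pi r \omega}{\sinh (\pi r \omega)}\ .\]
The square root of the last expression is less than
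\(4.95 \cdot 10^{-6}\) for \(r = 1\), and the square roots for
\(r \geq 2\) sum to less than $10^{-10}$.
\qed
\end{pf}

For $f_B$ with \(k = a = 2\), we have
\(K (\lambda) = \frac{3}{16} \sum_{i \in \mathbb{Z}} 4^{-i}
\exp (-\lambda 2^{-i})\).  The same calculation, now with the terms
\(\Gamma (2 + \mathrm{i} r \omega)\), shows $\Lambda_B^2$ is
\(3n / (16 \ln 2)\) to within a factor of \(1 \pm 10^{-4}\).  This gives
the figure \(\Lambda_B \log e \approx 0.750 \sqrt{n}\) quoted in
Section~\ref{introduction}.

\section{Short lists and known distributions}
\label{known}

A server that knows $P$ can let large savings on a few messages pay for
small losses on many.  We show it need only name \(O (M / \log M)\)
messages, provided it also rounds the other messages' lengths with some
care.  Let
\[\sigma = \frac{k}{e}\, M \log e = \max_{m > 0}\ k m \log (M / m)\ .\]
The messages that are not named will have one of two consecutive lengths.
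The next lemma lets the server steer the shorter length toward the
likelier ones.

\begin{lem}
\label{tilt}
Let \(\phi \in [0, 1]\), \(\phi' = 2 \phi / (1 + \phi)\) and
\(\kappa = \phi' - \log (1 + \phi)\).  Then \(0 \leq \kappa \leq 0.09\).
For each integer $r$ with \(0 \leq r \leq 4M\), there is a collection of
at most \(2^{\kappa r + o (M)}\) subsets of $[n]$, each of size at most
\(\phi n + n / \log n\), with this property: for every $r$-element set
\(A \subseteq [n]\) and all weights \(\theta_x \in [0, 1]\), some $G$ in
the collection has
\[\sum_{x \in A \cap G} \theta_x
\geq \phi' \sum_{x \in A} \theta_x - o (M)\ .\]
The \(o (M)\) terms are uniform in $\phi$, $r$, $A$ and the weights.
\end{lem}

\begin{pf}
As a function of $\phi$, $\kappa$ vanishes at 0 and 1.  It increases until
\(1 + \phi = 2 \ln 2\), where it is \(0.086\ldots\), and then decreases.

Rounding the weights down to multiples of $1/n$ changes each sum by at
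most 1, so there are at most \((n + 2)^n\) requirements to consider.  Let
$\mu$ be the distribution that puts each message in $G$ independently with
probability $\phi$.  Given $A$, let $\nu$ be the same, except that it uses
probability $\phi'$ for the messages in $A$.  Then
\(\nu (G) = \mu (G)\, 2^{|A \cap G|} (1 + \phi)^{-r}\).

For large $n$, Chebyshev's Inequality shows that, with $\nu$-probability
at least $1/2$, we have \(|G| \leq \phi n + 4M + n^{2/3}
\leq \phi n + n / \log n\) and also
\[|A \cap G| \leq \phi' r + M^{2/3}\ , \qquad
\sum_{x \in A \cap G} \theta_x
\geq \phi' \sum_{x \in A} \theta_x - M^{2/3}\ .\]
This event has $\mu$-probability at least
\(2^{-\kappa r - M^{2/3} - 1}\).  We apply Lemma~\ref{cover} to $\mu$ and
discard any sets that are too large.
\qed
\end{pf}

\begin{thm}
\label{known_upper}
For constants \(k > 1\) and \(a \geq 2\), a server that knows the
distribution can achieve \(kH + a\) by sending at most
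\((1 + o (1)) \sigma\) bits.  So can the server in a randomized dynamic
protocol.
\end{thm}

\begin{pf}
We may assume $P$ is strictly positive.  For the analysis, we number the
messages so their probabilities satisfy \(p_1 \geq \cdots \geq p_n\).  Fix
\(\epsilon > 0\); all asymptotic terms below are uniform in $P$.  Let
\[R = (k - 1) \log M\ , \quad h = \lceil \epsilon M / R \rceil\ , \quad
J = h + \lceil \sigma / R \rceil\ , \quad u = \sum_{i > h} p_i\ .\]
Call \(p_i (\ell (i) - k \log (1 / p_i) - a)\) the \emph{excess} of
message $i$.  We must describe a code whose total excess is at most 0.
Since \(\log n - a = k \log M\) and \(u \leq 1\),
\begin{equation}
\label{baseline}
\log (n / u) - k \log (1 / p_i) - a \leq k \log (M p_i / u)\ .
\end{equation}

The server will offer every message a \emph{default} length of at most
\(\log n + 3\).  It will also name the $t$ likeliest messages, for some
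$t$ with \(h \leq t \leq J\), and offer each named $i$ the length
\(\lceil \log (1 / p_i) \rceil + 1\).  As before, a message takes its
shortest offer.  The offers to named messages have Kraft sum at most
\(\frac{1}{2} \sum_{i \leq t} p_i\).  Offers above \(\log n + 3\) need not
be transmitted, and \(t = \Theta (M / \log M)\), so sending the named
messages as an unordered set, with their offers, takes
\begin{equation}
\label{list_cost}
\log \binom{n}{t} + O (t \log \log n) = (1 + o (1))\, t R
\end{equation}
bits.  Since \(a \geq 2\) and \(p_i \leq 1/i\), the named messages have
total excess at most
\begin{equation}
\label{list_gain}
-(k - 1) \sum_{i \leq t} p_i \log (1 / p_i)
\leq -(k - 1)\, p_t \log (t!) = -(1 - o (1))\, p_t\, t R\ .
\end{equation}
Choose a constant \(c \in (0, 1)\) such that
\(y (k \log (1/y) + 2) \leq \epsilon / 2\) whenever \(0 < y \leq c\).

\emph{Case 1: \(p_h > u / (cM)\).}  We take \(t = h\) and the default
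length \(\lceil \log n \rceil + 1\).  Each kind of offer has Kraft sum at
most $1/2$.  By~(\ref{baseline}) and the choice of $c$, with
\(y = u / (M p_h)\), the unnamed messages have total excess at most
\[u \left( k \log (M p_h / u) + 2 \right) \leq p_h\, \epsilon M / 2\ .\]
This is outweighed by~(\ref{list_gain}), since \(hR \geq \epsilon M\).

In the remaining cases \(p_h \leq u / (cM)\), so \(J p_h = o (u)\).  Let
\[v = 1 - \frac{1}{2} \sum_{i \leq J} p_i - \frac{1}{\log n}\ .\]
Then \(v + 1 / \log n \geq \max (1/2, u - J p_h)\), so
\(v \geq (1 - o (1)) u\).  Let $D$ be the integer with
\(n < v 2^{D + 1} \leq 2n\), and let \(\phi \in [0, 1]\) be the largest
multiple of $1/n$ with \((1 + \phi) n \leq v 2^{D + 1}\).  The default
length will be $D$ on a set $G$ of size at most \(\phi n + n / \log n\),
and \(D + 1\) elsewhere.  The default offers then have Kraft sum
\((n + |G|) 2^{-D - 1} \leq v + 1 / \log n\), so we obtain a code for any
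\(t \leq J\).  Also,
\begin{equation}
\label{beta}
\beta := D + 1 - \log (1 + \phi) \leq \log (n / u) + o (1)\ .
\end{equation}
Every default length is at most \(\beta + 1\).  By~(\ref{baseline})
and~(\ref{beta}), an unnamed message $i$ has excess at most
\begin{equation}
\label{unnamed}
p_i \left( k \log (M p_i / u) + 1 + o (1) \right)\ .
\end{equation}
In particular, the messages with \(t < i \leq J\) have total excess at
most \(O (J p_h) = o (M p_h)\).

\emph{Case 2: \(p_h \leq u / (cM)\) and \(p_J \leq u / (2M)\).}  We take
\(t = h\) and \(G = \emptyset\).  For \(i > J\), the bound~(\ref{unnamed})
is negative because \(k > 1\).  The total excess is therefore at most
\(-(1 - o (1))\, p_h\, \epsilon M < 0\).

\emph{Case 3: \(u / (2M) < p_J \leq p_h \leq u / (cM)\).}  Let
\(p = p_J\), \(m = u / p < 2M\) and \(\theta_i = p_i / p\).  Let
\(A = \{i > J : \theta_i \geq 1/2\}\), so \(|A| \leq 2m < 4M\).  We take
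$G$ from Lemma~\ref{tilt} and
\[t = h + \lceil (\sigma - \kappa |A|) / R \rceil\ .\]
We have \(h \leq t \leq J\), because
\(0 \leq \kappa |A| \leq 0.36 M < \sigma\).

For \(i > J\) we have \(\theta_i \leq 1\), and so
\[k \log (M p_i / u) = k \log (M / m) + k \log \theta_i
\leq \sigma / m + \log \theta_i\ .\]
By~(\ref{baseline}) and~(\ref{beta}), and since
\(\sum_{i > J} p_i \leq pm\), these messages have total excess at most
\[p \sigma + o (pM)
+ p \sum_{i > J} \theta_i \left( \ell (i) - \beta + \log \theta_i
\right)\ .\]
Here \(\ell (i) - \beta\) is \(\log (1 + \phi) - 1\) on $G$ and
\(\log (1 + \phi) \leq 1\) elsewhere.  Thus the terms with
\(i \notin A\) are negative and, by the choice of $G$, those with
\(i \in A\) sum to at most
\[\sum_{i \in A} (\theta_i \log \theta_i - \kappa \theta_i) + o (M)
\leq -\kappa |A| + o (M)\ .\]
The last step holds because, for \(1/2 \leq \theta \leq 1\), convexity
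gives \(\theta \log \theta \leq \theta - 1 \leq \kappa (\theta - 1)\).
Finally, \(p_t \geq p\) and \(p_h \leq 2p / c\).  Adding~(\ref{list_gain})
and the messages with \(t < i \leq J\), the total excess is at most
\[p \left( \sigma - \kappa |A| - tR + o (M) \right)
\leq p \left( -\epsilon M + o (M) \right) < 0\ .\]

The server sends the case number and whichever of $t$, $D$, $\phi$ and
$|A|$ are needed, in \(O (\log n)\) bits.  It then sends the named
messages with their offers and, in Case~3, the index of $G$.
By~(\ref{list_cost}) and Lemma~\ref{tilt}, that is at most
\(\sigma + \epsilon M + o (M)\) bits.  Since $\epsilon$ is arbitrary, the
first claim follows.

For the second claim, let $\F$ be the family just constructed and let $Q$
be any strictly positive distribution.  For every $P$, some
\(\ell \in \F\) has
\[\sum_x P (x) \ell (x) \leq k H (P) + a
\leq \sum_x P (x) \left( k \log (1 / Q (x)) + a \right)\ .\]
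By von Neumann's Minimax Theorem, there is a distribution over $\F$ under
which \(\Ex\, \ell (x) \leq k \log (1 / Q (x)) + a\) for every $x$.  In
each round the server draws its code in this way, with $Q$ the current
Laplace estimate.  By~(\ref{laplace}), it achieves \(kH + a\).
\qed
\end{pf}

\section{Incompressibility and optimality}
\label{incompressibility}

To match Theorem~\ref{known_upper} we need only Gagie's counting
argument~\cite{Gag05}, carried out without slack and with the best sample
size.

\begin{thm}
\label{known_lower}
Let \(k \geq 1\).  Suppose a protocol with the family $\F$ achieves
\(kH + a\), either with a server that knows the distribution or
dynamically, with or without randomization.  Then
\(\log |\F| \geq k m \log (M / m)\) for every positive integer $m$.  In
particular, for constant $k$ and $a$, the server sends at least
\((1 - o (1)) \sigma\) bits in the worst case.
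\end{thm}

\begin{pf}
We first check that, for every $P$, some \(\ell \in \F\) has expected
length at most \(k H (P) + a\).  For a known distribution, this is the
hypothesis.  For a dynamic protocol, draw the messages independently from
$P$.  Each round's code is independent of that round's message, so each
response has expected length at least
\(\min_{\ell \in \F} \sum_x P (x) \ell (x)\).  By concavity,
\(\Ex\, H (S) \leq H (P)\), and we let \(|S| \to \infty\).

For \(S \in [n]^m\), write \(\ell (S) = \sum_i \ell (s_i)\).  The relative
frequencies in $S$ have entropy at most $\log m$, so some
\(\ell \in \F\) has \(\ell (S) \leq m (k \log m + a)\).  By Kraft's
Inequality,
\[n^m\, 2^{-m (k \log m + a)}
\leq \sum_{\ell \in \F} \sum_{S \in [n]^m} 2^{-\ell (S)} \leq |\F|\ .\]
The left side is \((M / m)^{km}\).  For the last claim, take
\(m = \lceil M / e \rceil\).
\qed
\end{pf}

Uniform samples are not enough to match Theorem~\ref{det_upper}.  Instead
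we give the sampled messages random probabilities, distributed according
to the terms of equation~(\ref{root}).

\begin{lem}
\label{fit_lower}
Let $f$ be $f_H$ or $f_B$, fix \(\epsilon \in (0, 1)\) and let $n$ be
sufficiently large.  If \(\ln |\F| \leq (1 - \epsilon) \Lambda\), then
there is a strictly positive distribution that no code in $\F$ fits.
\end{lem}

\begin{pf}
By~(\ref{root}), the numbers \(\pi_j = n 2^{-j - 1} e^{-\Lambda w_j}\)
form a distribution on $\mathbb{Z}$.  Let $W$ be $w_j$ for $j$ drawn from
it.  The numbers \(t_j = \Lambda w_j\) are within constant factors of the
two-sided geometric progression \((n 2^{-j})^{1/k}\), and
\(\pi_j = \Theta (t_j^k e^{-t_j})\).  Hence, for \(r = 1, 2\),
\[\Ex\, (\Lambda W)^r
= \Theta \Bigl( \sum_j t_j^{k + r} e^{-t_j} \Bigr) = \Theta (1)\ .\]

Let \(m = \lfloor (1 - \epsilon / 4) / \Ex\, W \rfloor
= \Theta (\Lambda)\).  Draw \(x_1, \ldots, x_m\) uniformly from $[n]$ and
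\(j_1, \ldots, j_m\) from $\pi$, all independently, and let
\(Y = \sum_i w_{j_i}\).  Then \(\Ex\, Y = 1 - \epsilon / 4 - o (1)\) and
the variance of $Y$ is \(O (1 / \Lambda)\).  So
\(1 - \epsilon / 2 \leq Y < 1\) with probability \(1 - o (1)\).

Say a code $\ell$ \emph{passes} if \(\ell (x_i) \leq j_i\) for all $i$.
For any fixed code,
\[\Ex \left[ \mathbf{1}_{\ell (x_1) \leq j_1}\, e^{\Lambda w_{j_1}} \right]
= \sum_x \frac{1}{n} \sum_{j \geq \ell (x)} n 2^{-j - 1}
= \sum_x 2^{-\ell (x)} \leq 1\ .\]
By independence,
\(\Ex [\mathbf{1}_{\ell\ \mathrm{passes}}\, e^{\Lambda Y}] \leq 1\).  Thus
the probability that \(Y \geq 1 - \epsilon / 2\) and some code in $\F$
passes is at most
\[|\F|\, e^{-(1 - \epsilon / 2) \Lambda}
\leq e^{-\epsilon \Lambda / 2} = o (1)\ .\]

We can therefore fix an outcome in which \(Y < 1\) and no code in $\F$
passes.  Let
\[P (x) = \frac{1 - Y}{n} + \sum_{i\,:\,x_i = x} w_{j_i}\ .\]
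This is a strictly positive distribution.  For each $i$ we have
\(P (x_i) > w_{j_i}\), and so \(f (P (x_i)) \leq j_i\).  Any code that
fits $P$ would therefore pass.
\qed
\end{pf}

It remains to let an adversary choose, in each round, a message whose
codeword is too long.  Gagie and Nekrich~\cite{GN09} used such an
adversary to separate adaptive prefix coding from static Huffman coding.

\begin{thm}
\label{det_lower}
Let \(k > 1\) and \(a \geq 2\) be constants.
\begin{enumerate}
\item In every deterministic dynamic protocol that achieves \(kH + a\),
the server sends at least \((1 - o (1)) \Lambda_H \log e\) bits in the
worst case.
\item For each $n$ there is a dynamic instantaneous compression algorithm
with this property: in every deterministic dynamic protocol whose clients
always send at most \(kB + a |S| + o (|S|)\) bits, the server sends at
least \((1 - o (1)) \Lambda_B \log e\) bits in the worst case.  This holds
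even for protocols designed for that algorithm.
\end{enumerate}
\end{thm}

\begin{pf}
Take \(f = f_H\) for the first claim and \(f = f_B\) for the second.
Suppose \(\ln |\F| \leq (1 - \epsilon) \Lambda\), for a fixed
\(\epsilon \in (0, 1)\) and large $n$, and take $P$ from
Lemma~\ref{fit_lower}.  The server's code $\ell$ in each round is
determined by the earlier messages.  So we can extend any sequence
indefinitely by always appending a message $x$ with
\(\ell (x) \geq f (P (x)) + 1\).

For the first claim, we start from the empty sequence.  There are finitely
many messages, so there is a \(\delta > 0\) such that
\(f_H (P (x)) + 1 \geq k \log (1 / P (x)) + a + \delta\) for all $x$.  The
clients send at least
\[k \sum_t \log \frac{1}{P (s_t)} + (a + \delta) |S|
\geq (k H (S) + a + \delta) |S|\]
bits.  As $\delta$ does not depend on $|S|$, this is a contradiction.

For the second claim, list the finitely many codes on $[n]$ that come from
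trees in which every internal node has two children.  The algorithm
encodes a fixed number of initial messages with a fixed code, reads them
as the index of a code in the list, and uses that code ever after.  We
take enough initial messages that every code has an index.  The lengths
\(\lceil \log (1 / P (x)) \rceil\) satisfy Kraft's Inequality, so some
listed code $b$ has \(b (x) \leq \lceil \log (1 / P (x)) \rceil\) for all
$x$.  There is then a \(\delta > 0\) such that
\(f_B (P (x)) + 1 \geq k b (x) + a + \delta\) for all $x$.  We start $S$
with the index of $b$ and extend it as above.  The clients send at least
\(kB + (a + \delta) |S|\) bits, less a quantity independent of $|S|$,
which is again a contradiction.
\qed
\end{pf}

Our proofs of the leading coefficients use the assumption that responses
are self-delimiting, but the order of growth needed to achieve \(kH + a\)
does not depend on it.  Suppose the channel marks where each response
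ends, so the responses to a transmission need only be distinct.  The $i$th
shortest has length at least \(\lfloor \log i \rfloor\), so
\[\sum_x 2^{-\ell (x) / 2} \leq \sum_{i \leq n} \sqrt{2 / i}
\leq \sqrt{8n}\ .\]
Repeating the proof of Theorem~\ref{known_lower} with $2^{-\ell (S) / 2}$
in place of $2^{-\ell (S)}$ gives
\(\log |\F| \geq (m / 2) (k \log (M / m) - 3)\).  With
\(m = \lfloor M / 16 \rfloor\), this is \(\Omega (n^{1/k})\).  Thus the
server needs \(\Theta (n^{1/k})\) bits on such channels too.

\end{document}
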